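# Block-Greedy Coordinate Descent Can Stall Under Perfect Feature Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-greedy coordinate descent solves $\ell_1$-regularized problems by taking, in parallel, the longest available coordinate step in each of several blocks of features. Its published convergence rate depends on correlations between blocks, but not on the size or contents of a block. We ask whether perfect clustering guarantees any rate that is independent of block size, and show that it does not. We construct normalized Lasso problems with $p$ nearly uncorrelated features, mutually orthogonal blocks and a fixed regularization parameter. Started at zero with $P$ parallel updates, the algorithm keeps a constant expected optimality gap for $p/(2P)$ iterations. With one block, this disproves the dimension-free $O(1/k)$ rate stated in the literature for the longest-step (Gauss–Southwell-r) rule. In infinite dimensions, the objective can fail to converge to its infimum. The cause is a population of tiny weights that the algorithm renews as fast as it removes them.

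## 1 Introduction

This paper concerns the Lasso problem
$$
\min_w\ f(w)=\tfrac12\|y-Xw\|_2^2+\lambda\|w\|_1 , \tag{1}
$$
where the $p$ columns (features) of $X$ have unit length. Stochastic coordinate descent (CD) solves (1) at the rate $O(p/k)$ [Shalev-Shwartz and Tewari, 2011]. The main argument for choosing coordinates greedily is that the factor $p$ should disappear.

Scherrer et al. [2012b] introduced *block-greedy* CD, which splits the features into $B$ blocks and makes a greedy update in $P$ random blocks at a time. It contains Greedy CD [Li and Osher, 2009; Dhillon et al., 2011], Shotgun [Bradley et al., 2011] and Thread-Greedy CD [Scherrer et al., 2012a]. Let $\rho_{\rm block}$ be the largest eigenvalue of any principal submatrix of $X^TX$ that uses one feature per block, and let $R_1$ bound the $\ell_1$ distance from the iterates to a minimizer $w^\star$. Their Theorem 1 states that
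$$
\mathbb E[f(w_k)-f(w^\star)]\le C\,\frac{BR_1^2}{(1-\epsilon)P}\cdot\frac1k
\qquad\text{if}\quad \epsilon=\frac{(P-1)(\rho_{\rm block}-1)}{B-1}<1, \tag{2}
$$
where $C$ depends on Lipschitz and smoothness constants of the loss. (We read $\epsilon=0$ when $B=1$.) This suggests that once the blocks are decorrelated, it does not matter how much is put inside one. We ask whether that is so.

For $\lambda=0$ their proof shows that it is. For $\lambda>0$ they appeal to Dhillon et al. [2011], who state a dimension-free $O(1/k)$ rate for $B=1$. Karimireddy et al. [2019, Theorem 3] state the bound $O(LD^2/k)$ for three greedy rules, including the longest-step rule used here. There $L$ is the coordinate smoothness constant, $D$ is the $\ell_1$ diameter of the initial level set, the run starts at zero, and steps that would change a sign are stopped at zero. On the negative side, Nutini et al. [2015, Appendix H] show that a *single* longest step from a chosen point can make poor progress. Convergence on each fixed finite problem is known [Tseng and Yun, 2009].

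Our first contribution shows that for $\lambda>0$ there is no dimension-free rate at all, however slow. This holds for every $B$ and $P$, from the zero vector, with $\rho_{\rm block}=1$. The constant $C$ in (2) must therefore grow at least linearly with the block size.

Second, the case $B=1$ disproves the two dimension-free statements above for the longest-step rule. It also gives a Lasso problem in Hilbert space on which Greedy CD never approaches the optimal value. For $\lambda=0$ the same algorithm is matching pursuit, which always does [Jones, 1987].

Finally, we identify the term missing from (2) and give a valid bound in terms of the number of nonzero weights.

The construction borrows three general ideas. Travelling far by steps whose squared lengths are summable underlies the divergent products of projections of Hundal [2004] and Kopecká and Paszkiewicz [2017]. Our multiscale curve is a snowflake embedding in the manner of Assouad [1983]. Fitting a dictionary to a prescribed run is used in lower bounds for matching pursuit [Klusowski and Siegel, 2023].

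## 2 Block-Greedy Coordinate Descent

The proposed increment $\eta_j$ is the minimizer of $\eta\mapsto f(w+\eta e_j)$. For (1) with unit columns, this is the increment of Scherrer et al. [2012b] with smoothness constant $1$. We use the sign convention of their analysis.

> **Algorithm 1: Block-greedy CD**
>
> Start from $w_0=0$ and repeat:
> 1. Draw $P$ of the $B$ blocks uniformly at random.
> 2. In each drawn block, pick a feature $j$ with the largest $|\eta_j|$.
> 3. Set $w_j\leftarrow w_j+\eta_j$ for all picked features simultaneously.

Put $Q=X^TX$ and $b=X^Ty-\lambda\mathbf 1$. Define the *target* of feature $j$ by
$$
u_j(w)=b_j-\sum_{i\ne j}Q_{ij}w_i .
$$
Then $w_j+\eta_j$ is the soft-thresholding of $u_j+\lambda$ at level $\lambda$. Whenever $u_j\ge-2\lambda$, this gives
$$
\eta_j=\max(u_j,0)-w_j . \tag{3}
$$
In particular, a feature with $w_j\ge0$ and $-2\lambda\le u_j\le0$ proposes a step of length exactly $w_j$, however steep the slope in that coordinate.

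## 3 Convergence Analysis

We begin with what is true in general. Call a nonzero weight *dust* if $|w_j|\le\|\eta\|_\infty$.

**Proposition 1.** *For every $w$,*
$$
f(w)-f(w^\star)\le\|\eta\|_\infty\|w-w^\star\|_1+2\lambda\sum_{j:\ |w_j|\le\|\eta\|_\infty}|w_j| . \tag{4}
$$
*If $\epsilon<1$ and every iterate has at most $\bar n$ nonzero weights, then*
$$
\mathbb E[f(w_k)-f(w^\star)]\le\frac{2B(R_1+2\lambda\bar n)^2}{(1-\epsilon)P}\cdot\frac1k .
$$

*Proof.* Let $g$ be the gradient of the squared loss at $w$. Then $\nu=-g-\eta$ is a subgradient of $\lambda\|\cdot\|_1$ at $w+\eta$. By convexity and $\lambda\|w^\star\|_1\ge\nu^Tw^\star$,
$$
f(w)-f(w^\star)\le-\eta^T(w-w^\star)+\sum_j(\lambda|w_j|-\nu_jw_j).
$$
The $j$th summand is at most $2\lambda|w_j|$, and it vanishes if $|\eta_j|<|w_j|$. This proves (4), so the gap is at most $(R_1+2\lambda\bar n)\|\eta\|_\infty$.

The first part of the proof of Theorem 1 of Scherrer et al. [2012b] shows that one iteration lowers $f$ in expectation by at least $\frac{(1-\epsilon)P}{2B}\|\eta\|_\infty^2$. By Jensen's inequality, the expected gaps $\alpha_k$ satisfy
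$$
\alpha_{k+1}\le\alpha_k-\frac{(1-\epsilon)P}{2B(R_1+2\lambda\bar n)^2}\,\alpha_k^2 ,
$$
which gives the claim. ∎

The dust term in (4) is what the derivation of (2) omits. One might hope that a run from zero never holds much dust, or soon clears it. Our main result shows otherwise.

**Theorem 2.** *For every $\mu\in(0,1)$ there are constants $\lambda,c>0$ and $q_0$ with the following property. For all $q\ge q_0$ and $B\ge1$, there is an instance of (1) with $p=Bq$ unit-length features, in $B$ blocks of size $q$, such that*
$$
\|y\|_2\le1,\qquad X^TX\succeq(1-\mu)\,\mathrm{Id},\qquad\rho_{\rm block}=1 .
$$
*On this instance, for every $P\le B$ and every way of breaking ties, Algorithm 1 satisfies*
$$
\mathbb E[f(w_k)-f(w^\star)]\ge c\qquad\text{for all }k\le\frac{p}{2P}.
$$
*No negative weight is proposed during the first $q$ updates of any block.*

The eigenvalue condition implies that all inner products between distinct features are at most $\mu$ in absolute value, even inside a block.

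*Proof.* We may assume $\mu\le1/10$. Sections 4 and 5 construct a symmetric matrix $Q$ and a vector $b$, indexed by a countable list of features, and constants $\lambda,Y,c_1>0$ with the properties below. All vectors $w$ have finite support. A *run* means greedy CD from zero with the increments (3) and arbitrary tie-breaking.

- **(P1)** $Q$ has unit diagonal and $Q\succeq(1-\mu)\mathrm{Id}$.
- **(P2)** $|(b+\lambda\mathbf 1)^Tw|\le Y\sqrt{w^TQw}$ for all $w$.
- **(P3)** In every run, the largest $|\eta_j|$ is always attained and all targets are at least $-2\lambda$. For all large $q$, the first $q$ iterations of every run use only the first $q$ features.
- **(P4)** There are points $w^{(t)}$, defined for all large $t$, through which every run passes in order, with $(w^{(2t)}-w^{(t)})^TQ(w^{(2t)}-w^{(t)})\ge c_1$.

Let $\phi(w)=\frac12w^TQw-b^Tw$. By (P2), $\phi\ge-Y^2/2$ on nonnegative vectors. So $\phi$ decreases along a run to a limit $\phi_\infty$, which by (P4) is the same for all runs. The midpoint $w^\circ$ of $w^{(t)}$ and $w^{(2t)}$ satisfies
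$$
\phi(w^\circ)\le\tfrac12\phi(w^{(t)})+\tfrac12\phi(w^{(2t)})-c_1/8 .
$$
Fix $t$ so large that $\phi(w^\circ)\le\phi_\infty-c_1/16$.

Choose $q_0$ so that (P3) applies to all $q\ge q_0$ and the first $q_0$ features contain the support of $w^\circ$. Let $Q_q,b_q$ be the restrictions to the first $q$ features, and set
$$
X_0=Q_q^{1/2},\qquad y_0=Q_q^{-1/2}(b_q+\lambda\mathbf 1).
$$
Then $\|y_0\|_2\le Y$ by (P2), and the Lasso objective equals $\phi+\frac12\|y_0\|_2^2$ on nonnegative vectors. By (P3) and induction, the first $q$ iterations of Greedy CD on this Lasso are those of a run. Its gap during those iterations is thus at least $\phi_\infty-\phi(w^\circ)\ge c_1/16$.

Now divide $y_0$ and $\lambda$ by $Y$. The iterates are divided by $Y$, and the gap is at least $2c$, where $c=c_1/(32Y^2)$.

Finally take $X=X_0\oplus\mathrm{Id}$ and $y=(y_0,0)$, with $X_0$ as the first block. Different blocks are orthogonal, and the weights outside the first block stay zero. In $k\le p/(2P)$ iterations the first block is drawn at most $q/2$ times on average. By Markov's inequality, it is drawn at most $q$ times with probability at least $1/2$. ∎

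Idle blocks are not essential. If every block is an orthogonal copy of $(X_0,y_0)$, then all blocks are active and equally loaded. The expected gap is then at least $cB$, while $f(0)\le B/2$.

**Corollary 3.**

*(i) Algorithm 1 has no error bound that tends to zero with $k$ and otherwise depends only on $B$, $P$, $\rho_{\rm block}$, $\lambda$, $\|y\|_2$, the $\ell_1$ diameter of the initial level set, and the $\ell_1$ Lipschitz and smoothness constants of the loss on that set. On the instances of Theorem 2, (2) requires $C=\Omega(p/B)$.*

*(ii) There is a Lasso problem with countably many unit features in a Hilbert space on which Greedy CD from zero is well defined and $\lim_kf(w_k)>\inf f$.*

*Proof.* (i) The $\ell_1$ smoothness constant is $1$. On the level set $f\le f(0)\le\frac12$ we have $\|w\|_1\le1/(2\lambda)$ and $\|X^T(Xw-y)\|_\infty\le1$. All the listed quantities therefore stay bounded as $q\to\infty$. For the last claim take $k=\lfloor p/(2P)\rfloor$.

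(ii) Realize $Q$ as the Gram matrix of vectors $x_j$. By (P2) and the Riesz representation theorem, some $y$ has $\langle x_j,y\rangle=b_j+\lambda$ for all $j$. Now use $\phi(w^\circ)<\phi_\infty$. ∎

Since no negative weight is proposed, stopping steps at zero as in Karimireddy et al. [2019] changes neither conclusion.

## 4 Feature Construction

By (4), a stalled run must carry dust of constant total mass. The algorithm removes dust, largest first, so the dust must be renewed. A weight that has just been updated is optimal in its own coordinate, and it contributes to the dust term only after the gradient moves. The gradient must therefore keep moving, although the total decrease in $f$ is finite.

We first describe such a motion for large batches of features. We then break it into single steps and choose inner products that force the algorithm to take those steps.

### 4.1 Batch Schedule

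A *batch* $I$ has an integer birth time $s_I$, an integer death time $t_I$, and a vector $v_I$ in a Hilbert space. It is *alive* at time $t$ if $s_I\le t<t_I$. Let $V_t$ be the sum of the vectors alive at $t$.

**Proposition 4.** *For every $\gamma\in(0,1]$ there are constants $t_0$, $M\ge4$ and $c_0>0$, a unit vector $e_*$, and a countable family of batches with $t_I>t_0$, such that the following hold.*

*(a) $s_I<t_I\le(1+\gamma)s_I$. At any time at most four batches are born and at most four die. For each $t>t_0$ there is a designated* control batch *born at $t-2$ and dying at $t$.*

*(b) The masses $m_I=\langle v_I,e_*\rangle$ satisfy $\|v_I\|\le2m_I$ and $m_I\ge t_I^{-3/4}$. The masses alive at any $t\ge t_0$ sum to $M$. Control batches have mass $M/4$.*

*(c) If $s_I>t_0$, the slack $\sigma_I(t)=\langle v_I,V_t-V_{s_I}\rangle$ is nonnegative for all $t\ge t_0$, and $\sigma_I(s_I-1)=0$. If $I$ is also a control batch, then $\sigma_I(t)\ge t_I^{-3/2}$ for all $t>s_I$.*

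*(d) $\|V_{2t}-V_t\|\ge c_0$ for all $t\ge t_0$.*

The proof is in Appendix A. Part (c) will let us create a batch while $V$ moves from $V_{s_I-1}$ to $V_{s_I}$, and keep its features from growing at any other time.

### 4.2 Features and Rounds

Let $h$ be a large integer depending on $\mu$, and put $r=15h+5$. Apply Proposition 4 with $\gamma=1/(5(6h+1))$. Next choose $\delta\in(0,\frac12]$ small in terms of $h$ and $M$, and set
$$
\delta_t=\frac{\delta}{t^2},\qquad\zeta_t=\frac{\delta_t}{6h+1}.
$$
The value $\lambda\ge8M$ is arbitrary until Section 5. Constants in $O(\cdot)$ are absolute. In particular, they do not depend on $h$, $M$, $\delta$ or $\lambda$.

**Features.** Call a batch, and its features, *initial* if $s_I\le t_0$. Put $m_I'=m_I$ for initial batches, and otherwise
$$
m'_I=m_I-\frac{\langle v_I,V_{s_I}\rangle}{\lambda h^2}.
$$
Since $\|V_t\|\le2M$, we have $m_I/2\le m'_I\le3m_I/2$. Batch $I$ consists of $N_I=\lceil m'_I/\delta_{t_I}\rceil$ features. By (b), $\delta_{t_I}\le m_I/2$, so $N_I\le2m_I/\delta_{t_I}$.

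**Rounds.** The run is divided into *phases* $t=t_0+1,t_0+2,\dots$, and phase $t$ is divided into $L_t=\lfloor M/(8r\delta_t)\rfloor$ *rounds*. Round $n$ *creates*
$$
\lfloor nN_I/L_t\rfloor-\lfloor(n-1)N_I/L_t\rfloor
$$
features of each batch $I$ born at $t$. It *removes* the number given by the same formula from each batch $I$ dying at $t$. We say that these features *take part* in the round. Each batch involved has $t_I\le2t$, so $N_I\le8M/\delta_t=O(hL_t)$. Hence $O(h)$ features take part in a round.

**Controllers.** The control batch dying at $t$ has at least $rL_t$ features, so every round removes at least $r$ of them. Designate $r$ of these as the *controllers* of the round, and label them $1,\dots,r$. In label order, give them *kicks* $\kappa_i$ following the repeating pattern $2,2,2,-3,-3$. A round first removes its $9h+3$ controllers with kick $2$, then its $6h+2$ controllers with kick $-3$, and then its other features in a fixed order.

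A non-initial control batch is created in this order: the controllers with label 1, by round, then those with label 2, by round, and so on, followed by the remaining features. Two controllers of one round of phase $t$ are at least $L_t$ apart in this order. For small $\delta$, they are therefore created in different rounds, and in label order.

**Sizes.** Give each feature removed in phase $t$ a *size* $d_j\in[\delta_t,\delta_t+\delta_t^2]$, with sizes strictly decreasing in order of removal. This is possible because $\delta_t+\delta_t^2<\delta_{t-1}$. For small $\delta$, using $(1+\gamma)^{-2}\ge1-2\gamma$, we get
$$
\delta_t-\tfrac12\zeta_t<d_j<\delta_t\le d_i<\delta_t+\tfrac12\zeta_t \tag{5}
$$
whenever $j$ is created and $i$ is removed in phase $t$. Also $m_I/2\le N_Id_j\le3m_I$ for $j\in I$.

**The intended run.** It starts at the point $\bar w$ with $\bar w_j=d_j$ for initial features and $\bar w_j=0$ otherwise. Removing a feature sets its weight to zero in one step.

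Within a round of phase $t$, let $H$ be $-(6h+2)$ plus the kicks of the controllers removed so far. Thus $H$ rises by twos to $12h+4$, and then falls by threes back to $-(6h+2)$. The removals pause at three moments:

1. when $H$ rises to $6h+2$;
2. when $H$ reaches $12h+4$;
3. when $H$ falls to $6h+1$.

At each pause, all features created in the round are set, one at a time, to
$$
d_j-\delta_t+H\zeta_t . \tag{6}
$$
So a new weight goes up, goes up again, and comes down to $d_j$. By (5), each of these steps is longer than any removal in the phase, while the final weight is smaller than any removal in the phase.

Throughout, $0\le w_j\le3d_j$, and hence $\|w\|_1\le18M$. We assign the state between two rounds to the later round, and write $w^\Gamma$ for the first state of round $\Gamma$.

### 4.3 Inner Products

For $j\in I$ define
$$
a_j=\frac{v_I}{hN_Id_j},\qquad\text{so that}\qquad\|a_j\|\le\frac4h ,
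$$
and write $Aw=\sum_jw_ja_j$. At the end of phase $t$ we have $Aw=V_t/h$ exactly. During round $n$ of phase $t$,
$$
\Big\|Aw-\tfrac1h\big(V_{t-1}+\tfrac n{L_t}(V_t-V_{t-1})\big)\Big\|=O(\delta_t). \tag{7}
$$
Indeed, the rounding in the counts and the unfinished part of the round involve $O(h)$ features, each contributing $O(\delta_t/h)$.

For a round $\Gamma$ of phase $t$, let
$$
\chi_\Gamma(w)=\sum_{i\text{ controller of }\Gamma}\frac{\kappa_i\zeta_t}{d_i}\,w_i .
$$
Define a positive semidefinite matrix $S$ by
$$
w^TSw=\sum_\Gamma\ \sum_{j\text{ created in }\Gamma}\big(h^{-1/4}w_j+h^{1/4}\chi_\Gamma(w)\big)^2 . \tag{8}
$$
Let $J_{ij}=\langle a_i,a_j\rangle$ if $i\ne j$ take part in a common round, and $J_{ij}=0$ otherwise. Set
$$
Q_{jj}=1,\qquad Q_{ij}=\langle a_i,a_j\rangle+S_{ij}-J_{ij}\quad(i\ne j).
$$

Each feature is created in at most one round and controls at most one round. Hence
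$$
S_{jj}\le h^{-1/2}+O(h)\cdot h^{1/2}\cdot O(h^{-2})=O(h^{-1/2}).
$$
The absolute row sums of $J$ are $O(1/h)$. The matrix $Q-A^TA-S$ has diagonal entries $1-O(h^{-1/2})$ and off-diagonal part $-J$. For large $h$, diagonal dominance gives
$$
Q\succeq A^TA+(1-\mu/2)\,\mathrm{Id},\qquad\text{and so}\qquad|Q_{ij}|\le\mu/2\quad(i\ne j). \tag{9}
$$

If $j$ is created in round $\Gamma$ of phase $s$, choose $b_j$ so that
$$
u_j(w^\Gamma)=d_j-\delta_s-(6h+2)\zeta_s\in[-2\delta_s,-\delta_s]. \tag{10}
$$
For initial features put $b_j=-18M$ for now. Their targets are then nonpositive along the intended run, and this is the only property of them that we use.

**Proposition 5.** *Started at $\bar w$, greedy CD with increments (3) follows the intended run. Ties affect only the order of updates within the second and third pauses of a round. Moreover, for $j$ in a non-initial batch $I$,*
$$
b_j=\frac{\langle v_I,V_{s_I}\rangle}{h^2N_Id_j}+O(\delta_{s_I}). \tag{11}
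$$

*Proof.* We compute the targets along the intended run. Fix $j\in I$, created in round $\Gamma$ of phase $s=s_I$.

*Step 1: the target of $j$ during $\Gamma$.* If $i\ne j$ takes part in $\Gamma$, then $Q_{ij}=S_{ij}$. The variable $w_j$ appears in its own square in (8), together with the controllers of $\Gamma$.

If $j$ controls a round $\Gamma'$, necessarily in phase $s+2$, then $w_j$ also appears in the squares of $\Gamma'$. The other variables there belong to features created in $\Gamma'$ and to the other controllers of $\Gamma'$. None of these takes part in $\Gamma$.

So $Q_{ij}=\kappa_i\zeta_s/d_i$ if $i$ controls $\Gamma$, and $Q_{ij}=0$ for every other $i\ne j$ taking part in $\Gamma$. Removing a controller $i$ raises $u_j$ by $\kappa_i\zeta_s$, and no other step of $\Gamma$ changes it. By (10), $u_j$ equals (6) throughout $\Gamma$.

*Step 2: the size of $\chi_\Gamma$.* We always have $\chi_\Gamma(w)=O(\delta_s)$. Up to and including the state $w^\Gamma$, the completed controllers of $\Gamma$ form an initial segment of the labels, and at most one more is being created. The partial sums of the kicks lie in $[0,6]$, so at these states $\chi_\Gamma(w)=O(\delta_s/h)$. After $\Gamma$ it is zero. These bounds hold for every round.

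*Step 3: the target of $j$ at other times.* Let $w$ be a state in phase $t$ that either lies outside $\Gamma$ or equals $w^\Gamma$. We have
$$
\sum_{i\ne j}Q_{ij}w_i=\langle a_j,Aw\rangle+(Sw)_j-(Jw)_j-(\|a_j\|^2+S_{jj})w_j .
$$
A feature that shares a round with $j$ is removed in phase $s$ or later, so its weight is always $O(\delta_s)$. The last two terms are therefore $O(\delta_sh^{-1/2})$. By (7),
$$
\langle a_j,Aw\rangle=\frac{\langle v_I,V_s\rangle+\bar\sigma}{h^2N_Id_j}+O(\delta_t/h),
$$
where $\bar\sigma$ is a convex combination of $\sigma_I(t-1)$ and $\sigma_I(t)$. By Proposition 4(c), $\bar\sigma\ge0$, and $\bar\sigma=0$ if $t=s$.

Next, $(Sw)_j=h^{-1/2}w_j+\chi_\Gamma(w)+\Psi$. Here $\Psi=0$ unless $j$ controls a round $\Gamma'$, in which case
$$
\Psi=\frac{\kappa_j\zeta_{s+2}}{d_j}\sum_{i\text{ created in }\Gamma'}\big(w_i+h^{1/2}\chi_{\Gamma'}(w)\big).
$$
By Step 2, $\Psi=O(\delta_sh^{-1/2})$ before $\Gamma'$, and $\Psi=O(\delta_sh^{1/2})$ always. Altogether,
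$$
u_j(w)=b_j-\frac{\langle v_I,V_s\rangle+\bar\sigma}{h^2N_Id_j}-\Psi+O(\delta_sh^{-1/2}+\delta_t/h).
$$
Taking $w=w^\Gamma$ and using (10) proves (11). Subtracting that case from the general one gives
$$
u_j(w)\le-\delta_s-\frac{\bar\sigma}{h^2N_Id_j}-\Psi+O(\delta_sh^{-1/2}+\delta_t/h).
$$

Before $\Gamma'$, the term $\Psi$ is absorbed in the error. From $\Gamma'$ on we have $t\ge s+2$, so Proposition 4(c) gives
$$
\frac{\bar\sigma}{h^2N_Id_j}\ge\frac{(s+2)^{-3/2}}{h^2M}\ge|\Psi| .
$$
The last inequality holds for small $\delta$, uniformly in $s$, because $\Psi=O(h^{1/2}\delta s^{-2})$. For large $h$ we conclude that
$$
u_j(w)\le-\tfrac34\delta_s+\tfrac14\delta_t . \tag{12}
$$
In particular, $u_j\le0$ after $\Gamma$, and $u_j\le\delta_t/4$ before $\Gamma$.

*Step 4: the greedy choice.* Consider a state in a round of phase $t$, and let $i$ be the next feature to be removed. First take the features that are not being created in this round. By (12) and the choice of the initial offsets, those with nonzero weight have $|\eta_j|=d_j$, and the others have $|\eta_j|\le\delta_t/4$. Among them, $i$ is the unique maximizer.

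Now let $j$ be created in this round, and use Step 1. Before the first pause and between pauses, $|\eta_j|\le6h\zeta_t<d_i$. After the third pause, $|\eta_j|\le d_j<d_i$. At the three pauses, until $j$ is updated, $|\eta_j|$ equals
$$
(6h+2)\zeta_t+d_j-\delta_t,\qquad(6h+2)\zeta_t,\qquad(6h+3)\zeta_t ,
$$
respectively. Each of these exceeds $d_i$ by (5). Once updated, $j$ has increment zero for the rest of the pause.

The greedy rule therefore takes the intended steps. The increments at the first pause are distinct, because the sizes are. ∎

## 5 Initialization and Response

It remains to reach $\bar w$ from zero and to verify (P1)–(P4).

**Helpers.** Let $j_1,\dots,j_N$ be the initial features. Their number $N$ does not depend on $\lambda$. Put $\Lambda=18M$. This bounds $\|w\|_1$ along the intended run, and by (11) it bounds $|b_j|$ for non-initial $j$. Set
$$
T_{N+1}=\Lambda,\qquad T_n=100h\,T_{n+1}\quad(n\le N),\qquad\lambda=20T_1 .
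$$

For each $j=j_n$, writing $T=T_n$, add $2h$ unit *helper* features that are orthogonal to all features except $j$:

| Kind | Number | Inner product with $j$ | Entry of $b$ |
|---|---|---|---|
| First | $h$ | $\frac3{4h}$ | $8T+\frac3{4h}(10T+d_j)$ |
| Second | $h$ | $\frac4{5h}$ | $5T+\frac4{5h}(4T+d_j)$ |

Redefine $b_j$ so that $u_j=10T+d_j$ when $j_1,\dots,j_{n-1}$ are at their sizes, the other non-helper weights are zero, and the helpers of $j$ are zero. Then $|b_j|\le12T$.

The new off-diagonal entries form disjoint stars, each of spectral norm at most $\sqrt{2/h}\le\mu/2$. With $a_i=0$ for helpers, (9) gives
$$
Q\succeq A^TA+(1-\mu)\,\mathrm{Id}. \tag{13}
$$
This proves (P1).

**Proposition 6.** *From zero, greedy CD with increments (3) brings the non-helper weights to $\bar w$. It then follows the intended run, apart from at most one further step per helper.*

*Proof.* The run goes through stages $n=1,\dots,N$. We show by induction that stage $n$ changes only $j=j_n$ and its helpers. We also show that it ends with $w_j=d_j$, with these helpers at their targets, and with $u_j\le1-5T_n/h$.

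This last bound equals $1-500T_{n+1}$. Later changes in non-helper weights raise $u_j$ by at most $11T_{n+1}+2\Lambda$, so $u_j$ stays negative from then on.

Write $T=T_n$. During stage $n$ we will have $0\le w_j\le11T$. Earlier helpers have increment zero, and earlier initial features have increments of size at most $1$. All remaining features, other than $j$ and its helpers, have weight zero and target at most $13T_{n+1}+w_j/20$, by (9). So all these competing increments are below $T$ in size, and below $T/h$ when $w_j=d_j$.

For $h\ge22$, the targets of the two kinds of helpers of $j$ stay within $T/2$ of $8T$ and $5T$. The greedy steps are therefore as follows.

1. Feature $j$ rises to $10T+d_j$.
2. Each helper of the first kind rises by $8T$. Meanwhile $|\eta_j|$ grows to $6T$.
3. Feature $j$ falls by $6T$.
4. Each helper of the second kind rises by $5T$. Meanwhile $|\eta_j|$ grows to $4T$.
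5. Feature $j$ falls by $4T$, to $d_j$.
6. The helpers now have increments $7.5T/h$ and $3.2T/h$, and they take them. This lowers $u_j$ by more than $5T/h$, while $|\eta_j|\le d_j$.

This completes the induction. After stage $N$, the initial features have negative targets, and the helpers do not affect the targets of the other features. So Proposition 5 applies.

A helper has increment zero until its feature is removed. It may then rise once more, which only lowers the target of that removed feature. ∎

**Properties (P3) and (P4).** The bounds above show that all targets are at most $40T_1=2\lambda$ in absolute value. List the helpers and initial features first, and then the other features in order of first update. By Proposition 5, this order does not depend on ties. This proves (P3).

The last increment of each helper is a fixed positive number, whereas the steps of the intended run tend to zero. So for large $t$, the state $w^{(t)}$ at the end of phase $t$ does not depend on ties. Since $Aw^{(t)}=V_t/h$, (13) and Proposition 4(d) give (P4) with $c_1=c_0^2/h^2$.

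**Property (P2).** Define $\xi$ by $b_j+\lambda=\lambda h\langle a_j,e_*\rangle+\xi_j$. For $j$ in a non-initial batch $I$, (11) and the definition of $m'_I$ give
$$
\xi_j=\lambda\Big(1-\frac{m'_I}{N_Id_j}\Big)+O(\delta_{t_I}),\qquad 0\le1-\frac{m'_I}{N_Id_j}\le\frac1{N_I}+\delta_{t_I}.
$$
By Proposition 4(b), $1/N_I\le2\delta t_I^{-5/4}$ and $N_I\delta_{t_I}^2\le2M\delta t_I^{-2}$. Hence
$$
\sum_{j\in I}\xi_j^2=O\big(\lambda^2Mt_I^{-5/4}\big).
$$
At most four batches die at any time, and there are finitely many helpers and initial features. So $\|\xi\|_2<\infty$. By (13),
$$
|(b+\lambda\mathbf 1)^Tw|\le\lambda h\|Aw\|+\|\xi\|_2\|w\|_2\le(\lambda h+2\|\xi\|_2)\sqrt{w^TQw}.
$$
This proves (P2) and completes the proof of Theorem 2.

## 6 Conclusion

A small block spectral radius makes simultaneous updates safe, but under $\ell_1$ regularization it does not make them fast. Even with orthogonal blocks, the longest-step rule can need $\Omega(p/P)$ iterations to reach a fixed accuracy. For $P=1$, uniformly random selection already achieves that order.

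The constants $\lambda$ and $c$ in our construction are extremely small, and we make no claim that typical data behave this way. The result does not concern rules that select by steepest slope or by largest guaranteed decrease. For $B=1$, Theorem 2 and Proposition 1 place the worst-case iteration count at a sufficiently small fixed accuracy between $p$ and $p^2$. We have not determined the exponent.

## References

P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111, 1983.

J. K. Bradley, A. Kyrola, D. Bickson, and C. Guestrin. Parallel coordinate descent for $L_1$-regularized loss minimization. *ICML*, 2011.

I. S. Dhillon, P. Ravikumar, and A. Tewari. Nearest neighbor based greedy coordinate descent. *NIPS*, 2011.

H. S. Hundal. An alternating projection that does not converge in norm. *Nonlinear Anal.*, 57, 2004.

L. K. Jones. On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.*, 15, 1987.

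S. P. Karimireddy, A. Koloskova, S. U. Stich, and M. Jaggi. Efficient greedy coordinate descent for composite problems. *AISTATS*, 2019. Numbering as in arXiv:1810.06999.

J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.

E. Kopecká and A. Paszkiewicz. Strange products of projections. *Israel J. Math.*, 219, 2017.

Y. Li and S. Osher. Coordinate descent optimization for $\ell^1$ minimization with application to compressed sensing; a greedy algorithm. *Inverse Probl. Imaging*, 3, 2009.

J. Nutini, M. Schmidt, I. H. Laradji, M. Friedlander, and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. *ICML*, 2015. arXiv:1506.00552.

C. Scherrer, M. Halappanavar, A. Tewari, and D. Haglin. Scaling up coordinate descent algorithms for large $\ell_1$ regularization problems. *ICML*, 2012a.

C. Scherrer, A. Tewari, M. Halappanavar, and D. Haglin. Feature clustering for accelerating parallel coordinate descent. *NIPS*, 2012b. arXiv:1212.4174.

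S. Shalev-Shwartz and A. Tewari. Stochastic methods for $\ell_1$-regularized loss minimization. *JMLR*, 12, 2011.

P. Tseng and S. Yun. A coordinate gradient descent method for nonsmooth separable minimization. *Math. Program.*, 117, 2009.

---

# Supplementary Material

## A Proof of the batch schedule (Proposition 4)

We define a curve $W_t$ and write it as a sum of vectors $v'_I$ of three types: tents, controls and fillers. The masses are added at the end. Put $t_0=\lceil8/\gamma\rceil$, and for positive integers $s,t$ let
$$
\pi_t=t^{-3/2},\qquad D(s,t)=\Big(\frac{|s-t|}{\max(s,t)}\Big)^{3/2}.
$$

**Tents.** A *tent* is a pair $I=(z,\ell)$, where $\ell\in\{1,2,4,\dots\}$ and $z$ is an integer with
$$
z\equiv\lfloor\ell/2\rfloor\pmod\ell,\qquad z\ge4\ell/\gamma .
$$
Its profile and amplitude are
$$
\psi_I(t)=\max(0,\,1-|t-z|/\ell),\qquad\alpha_I=(\ell/z)^{3/4}.
$$
It is born at $z-\ell$ and dies at $z+\ell+1$, so it is alive exactly when $|t-z|\le\ell$. Since $\ell/z\le\gamma/4$, we have $t_I\le(1+\gamma)s_I$.

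For $\ell\ge2$, the numbers $z\pm\ell$ are odd multiples of $\ell/2$, and each determines the tent. So at most two tents are born, and at most two die, at any time.

Take orthonormal vectors $e_*$, $e_0$ and $e_I$, one for each tent, and set
$$
U_t=\sum_I\alpha_I\psi_I(t)e_I,\qquad G_t=\sum_I\alpha_I^2\psi_I(t),\qquad Z(t,s)=\sum_{I\text{ not alive at }t}\alpha_I^2\psi_I(s).
$$

**An upper bound.** At most three tents of each width $\ell$ are alive at $t$. They have $\ell\le t$ and $\alpha_I\le(2\ell/t)^{3/4}$. Hence the amplitudes alive at $t$ sum to $O(1)$. We claim that
$$
\sum_I\alpha_I|\psi_I(s)-\psi_I(t)|=O\big(\sqrt{D(s,t)}\big). \tag{14}
$$
Assume $s<t$. If $t\ge2s$, this follows from the bound on the amplitudes. Otherwise the sum is at most
$$
\sum_{\ell=1,2,4,\dots}6\Big(\frac{4\ell}t\Big)^{3/4}\min\Big(1,\frac{t-s}\ell\Big)=O\Big(\Big(\frac{t-s}t\Big)^{3/4}\Big).
$$
Consequently $\|U_t\|$ and $G_t$ are $O(1)$, and both $\|U_s-U_t\|$ and $|G_s-G_t|$ are $O(\sqrt{D(s,t)})$. Fix an absolute constant $C_0$ with
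$$
\|U_s-U_t\|^2\le(C_0-1)D(s,t).
$$

**A lower bound.** If $\psi_I(s)>0$, then $|s-z|\le\ell-1$. Therefore
$$
Z(t,s)=0\qquad\text{if }|s-t|\le1. \tag{15}
$$
Now let $s\ge t_0$ and $|s-t|\ge2$. Let $\ell$ be the largest power of two not exceeding $\min(|s-t|/2,\gamma s/8)$. Choose $z\equiv\lfloor\ell/2\rfloor\pmod\ell$ with $|z-s|\le\ell/2$.

Then $s/2\le z\le2s$, so $I=(z,\ell)$ is a tent. It has $\psi_I(s)\ge\frac12$, it is not alive at $t$, and
$$
\frac\ell z\ge\frac\gamma{32}\cdot\frac{|s-t|}{\max(s,t)}.
$$
With $c_\gamma=\frac14(\gamma/32)^{3/2}$, this one tent gives
$$
Z(t,s)\ge c_\gamma D(s,t),\qquad\|U_s-U_t\|^2\ge c_\gamma D(s,t). \tag{16}
$$

**The curve.** Put $K_1=C_0+1$ and $E_t=K_1\sum_{n>t}\pi_n$. Treating the cases $s<t<2s$ and $t\ge2s$ separately shows that $|E_s-E_t|=O(D(s,t))$.

Let $K_2\ge1$ be a constant to be fixed below, and define
$$
\theta_t=\big(\Theta^2+2K_2G_t-2E_t-\|U_t\|^2\big)^{1/2},\qquad W_t=U_t+\theta_te_0 .
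$$
We have $\theta_t^2=\Theta^2+O(K_2)$ and $|\theta_s^2-\theta_t^2|=O(K_2\sqrt{D(s,t)})$. Choose $\Theta$ so large, in terms of $K_2$, that $\theta_t$ is real and $|\theta_s-\theta_t|^2\le D(s,t)$. Then, whatever the value of $K_2$,
$$
\|W_s-W_t\|^2\le C_0D(s,t),\qquad\tfrac12\|W_t\|^2=\tfrac12\Theta^2+K_2G_t-E_t . \tag{17}
$$
In particular, $\Delta_t=W_t-W_{t-1}$ satisfies $\|\Delta_t\|^2\le C_0\pi_t$.

The final curve will be $V_t=W_t+Me_*$, with batch vectors $v_I=v'_I+m_Ie_*$. So the slack is $\sigma_I(s)=\langle v'_I,W_s-W_{s_I}\rangle$, and we can check (c) before choosing the masses.

**Tent batches.** Each tent with $t_I>t_0$ is a batch, with $v'_I=K_2\alpha_Ie_I$. Its slack is $K_2\alpha_I^2\psi_I(s)$. This is nonnegative and vanishes at $s_I-1$.

**Control batches.** Let $\hat e_n=n^{3/4}e_{(n,1)}$. Then $\langle\hat e_n,W_s\rangle$ is $1$ if $s=n$ and $0$ otherwise. For $t\ge t_0$ define
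$$
\omega_{t+1}=K_1\pi_t+\tfrac12\|\Delta_t\|^2-\pi_{t+1},\qquad\text{so that}\qquad C_0\pi_t\le\omega_{t+1}=O(\pi_t). \tag{18}
$$
For $t>t_0$, the control batch born at $t-2$ and dying at $t$ has the vector
$$
v'_I=g_t=\omega_t\hat e_{t-1}-\pi_t(\hat e_{t-3}+\hat e_{t-2}).
$$
Its norm is $O(1)$. Its slack is zero at times $t-3$ and $t-2$, and at least $\pi_t$ at all other times. This is (c) for control batches.

**Filler batches.** For $t\ge t_0$, the filler born at $t$ and dying at $t+1$ has the vector
$$
v'_I=W_t-\sum_{\text{tents }I'\text{ alive at }t}K_2\alpha_{I'}e_{I'}-g_{t+1}-g_{t+2}.
$$
The vectors $v'_I$ alive at $t$ now sum to $W_t$. To compute the slack of this filler, note that by (17),
$$
\langle W_t,W_s-W_t\rangle=K_2(G_s-G_t)+E_t-E_s-\tfrac12\|W_s-W_t\|^2 .
$$
The sum of the tent vectors alive at $t$ has inner product $K_2(G_s-G_t-Z(t,s))$ with $W_s-W_t$. Hence
$$
\sigma_I(s)=K_2Z(t,s)+E_t-E_s-\tfrac12\|W_s-W_t\|^2+\langle g_{t+1}+g_{t+2},\,W_t-W_s\rangle . \tag{19}
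$$

The values of $\langle g_{t+1}+g_{t+2},W_s\rangle$ at $s=t-1,\ t,\ t+1$ are
$$
-\pi_{t+1}-\pi_{t+2},\qquad\omega_{t+1}-\pi_{t+2},\qquad\omega_{t+2},
$$
and all its values are $O(\pi_t)$. By (15) and (18),
$$
\sigma_I(t-1)=-K_1\pi_t-\tfrac12\|\Delta_t\|^2+\omega_{t+1}+\pi_{t+1}=0
$$
and
$$
\begin{aligned}
\sigma_I(t+1)&=K_1\pi_{t+1}-\tfrac12\|\Delta_{t+1}\|^2+\omega_{t+1}-\pi_{t+2}-\omega_{t+2}\\
&=\omega_{t+1}-\|\Delta_{t+1}\|^2\ \ge\ 0 .
\end{aligned}
$$

For $|s-t|\ge2$ we have $D(s,t)\ge(t+1)^{-3/2}$, so $\pi_t=O(D(s,t))$. Every term of (19) after the first is then $O(D(s,t))$, with a constant independent of $K_2$. By (16), the first term is at least $K_2c_\gamma D(s,t)$. Fix $K_2$ large enough that $\sigma_I(s)\ge0$. This completes (c).

**Masses.** Give a tent the mass $K_2\alpha_I$ and a control batch the mass $M/4$. Give the filler born at $t$ the mass $M/2$ minus the tent masses alive at $t$. The masses alive at any $t\ge t_0$ then sum to $M$, so $V_t=W_t+Me_*$.

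The total tent mass alive at any time is $O(K_2)$, and all the norms $\|v'_I\|$ are bounded independently of $M$. For large $M$ we therefore have $m_I\ge\|v'_I\|$ and $m_I\ge t_I^{-3/4}$ for every batch. This gives (b).

Part (a) holds because at each time at most two tents, one control batch and one filler are born, and likewise for deaths. Control and filler batches satisfy $t_I\le(1+\gamma)s_I$ since $t_0\ge8/\gamma$. Part (d) follows from (16), because $\|V_{2t}-V_t\|\ge\|U_{2t}-U_t\|$ and $D(t,2t)=2^{-3/2}$. ∎
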